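# Optimal Sample Complexity of Tensor Frobenius-Norm Estimation from Independent Gaussian Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Frobenius norm of a real order-$d$ tensor can be estimated from its contractions with independent real, complex, or quaternion Gaussian probes. Sharp variance bounds give sufficient sample sizes of order $3^d$, $2^d$, and $(3/2)^d$. In this paper, we determine, up to a factor $e^{o(d)}$, how far these sizes can be reduced by an arbitrary estimator that sees all probes and all contractions. For guarantees that hold in all mode dimensions, the optimal bases at fixed accuracy are
$$e^{2-\gamma_{\rm E}}/2\approx2.074,\qquad e^{1-\gamma_{\rm E}}\approx1.526,\qquad e^{3/2-\gamma_{\rm E}}/2\approx1.258,$$
where $\gamma_{\rm E}$ is Euler's constant. We also find the optimal exponent for exponentially small errors. For quaternion probes, the variance bound gives the right exponent exactly when the error is at most about $0.854^d$. Sample means, combined by a block median, attain all these rates. Rank-one tensors maximize the variance, but they are not the hardest inputs: on orthogonal CP tensors at fixed accuracy, an explicit nonlinear estimator needs exponentially fewer samples. The lower bound rests on a construction of tensors whose samples have prescribed differences of Laplace exponents.

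**Key words.** tensor Frobenius norm, quaternion Gaussian probe, minimax lower bound, orthogonal CP tensor, Laplace transform

**MSC (2020).** 15A69, 62C20, 65F35

## 1 Introduction

Residuals of low-rank approximations, streamed moment tensors, and high-order derivatives are often accessible only through contractions. For $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, the vector
$$\mathbf z=(\cdots(\mathcal A\times_d\mathbf x_d)\cdots)\times_2\mathbf x_2 \tag{1.1}$$
formed from independent standard Gaussian probes satisfies $\mathbb E\|\mathbf z\|_2^2=\|\mathcal A\|_F^2$. Chen, Sun, and Xi [7] proved that the worst-case relative variance of $\|\mathbf z\|_2^2$ is $\varrho^{d-1}-1$, where $\varrho=3,2,3/2$ for probes over $\mathbb R,\mathbb C,\mathbb H$. Their block median achieves relative error $\varepsilon$ with probability $1-\delta$ from $O(\varrho^{d-1}\varepsilon^{-2}\log(1/\delta))$ samples.

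A sharp variance does not give a sharp sample size, because the samples are heavy tailed and an estimator need not be an average. This raises the following question: how many independent Gaussian contractions does the best possible estimator need?

Rank-one probes for norms and traces were analyzed in [4], and exact real and complex variances were found in [11]. The related embedding bounds in [1, 3] carry factors $2^{O(d)}$. These works concern the sample mean. Meyer, Swartworth, and Woodruff [12] proved exponential lower bounds for general estimators, even with adaptive queries, under a conditioning assumption and with unspecified bases. Tensor-train probes avoid the exponential cost by changing the oracle [5].

For averages of products, it is known that an entropy rather than the variance governs the law of large numbers [2, 6]. Our upper bound for general tensors is an instance of this principle. The difficulty lies in the converse. Lower bounds for heavy-tailed mean estimation use two-point distributions [8], and no contraction has such a law.

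The main results are as follows. They concern independent Gaussian probes and guarantees that are uniform in the mode dimensions.

1. *General tensors and the optimal exponent.* Let $\varepsilon=e^{-(\tau+o(1))d}$ and $\delta\le1/8$. The least sample size of any estimator is
$$e^{(\alpha(\tau)+o(1))d}\log(1/\delta),$$
with $\alpha$ given explicitly by (2.3) (Theorem 5.1). This holds for every $\tau\ge0$ and for a range of negative $\tau$, which corresponds to exponentially large approximation factors. At fixed accuracy, the exponent is $h=\mathbb E(Z\log Z)$, where $Z$ is the squared modulus of a standard Gaussian scalar.

2. *The range in which the variance bound is optimal.* For $\tau\ge0$, the bound of [7] has the optimal exponent if and only if $\tau\ge\tau_2$, an explicit constant.

3. *Orthogonal CP tensors.* At fixed accuracy, the sample mean needs $e^{(h-o(1))d}$ samples already at rank one. Nevertheless, a nonlinear estimator handles all orthogonal CP tensors with $O(e^{0.86hd}\log(1/\delta))$ samples (Theorem 4.1). Thus no lower bound built from these tensors can prove the first result.

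The constants, rounded to three decimals, are the following.

| | $\mathbb R$ | $\mathbb C$ | $\mathbb H$ |
|---|---|---|---|
| variance base [7] | 3 | 2 | 1.5 |
| optimal base $e^h$ at fixed accuracy | 2.074 | 1.526 | 1.258 |
| critical accuracy $e^{-\tau_2}$ per mode | 0.743 | 0.795 | 0.854 |
| sufficient base $e^{0.86h}$ for orthogonal CP tensors | 1.873 | 1.438 | 1.218 |

Section 2 defines the sample complexity. Section 3 analyzes the sample mean, Section 4 treats orthogonal CP tensors, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Gaussian probes and sample complexity

Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ have real dimension $\beta\in\{1,2,4\}$. A standard Gaussian vector over $\mathbb F$ has independent $\mathsf N(0,1/\beta)$ real components. In (1.1), each new probe multiplies from the right. We draw $k$ independent probe tuples, obtain the contractions $\mathbf z^1,\dots,\mathbf z^k$, and write
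$$\mu=\|\mathcal A\|_F^2,\qquad Y_i=\|\mathbf z^i\|_2^2,\qquad \mathrm{Est}_k=\frac1k\sum_{i=1}^kY_i .$$

**Definition 2.1 (Sample complexity).** An *estimator* $T$ is any measurable, possibly randomized, function of the probes and the contractions. It may depend on the dimensions. It is *$(\varepsilon,\delta)$-accurate* on $\mathcal A$ if
$$\mathbb P\{T\le\mu\le(1+\varepsilon)T\}\ge1-\delta .$$
Let $K(d,\varepsilon,\delta)$ be the least $k$ such that, for every choice of $n_1,\dots,n_d$, some estimator is $(\varepsilon,\delta)$-accurate on all real tensors of that size.

For $\varepsilon\le1$, this is the usual relative error up to a constant factor. We also allow $\varepsilon>1$.

Let $Z\sim\operatorname{Gamma}(\beta/2,2/\beta)$, and let $W_m$ be a product of $m$ independent copies of $Z$. Set
$$\varrho(z)=\mathbb EZ^z=\Big(\frac2\beta\Big)^z\frac{\Gamma(\beta/2+z)}{\Gamma(\beta/2)},\qquad \Lambda(p)=\log\varrho(p),$$
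$$s_p=\Lambda'(p),\qquad I_p=ps_p-\Lambda(p),\qquad D_p=I_p-s_p,\qquad h=s_1=I_1 . \tag{2.1}$$
Then $h=2-\gamma_{\rm E}-\log2$, $1-\gamma_{\rm E}$, and $\frac32-\gamma_{\rm E}-\log2$ for $\beta=1,2,4$, and
$$\Lambda(p)+pD_p=(p-1)I_p . \tag{2.2}$$

We have $D_1=0$, $dD_p/dp=(p-1)\Lambda''(p)$, and $dI_p/dp=p\Lambda''(p)$. Hence $\tau_p:=\operatorname{sgn}(p-1)D_p$ is continuous and strictly increasing on $[0,2]$, with $\tau_0=\mathbb E\log Z<0$. Define $\alpha$ on $(\tau_0,\infty)$ by
$$\alpha(\tau_p)=I_p\quad(0<p\le2),\qquad \alpha(\tau)=\Lambda(2)+2\tau\quad(\tau\ge\tau_2). \tag{2.3}$$
This function is continuous and increasing, and $\alpha(0)=h$. Its slope on $(0,\tau_2)$ is $p/(p-1)>2$. Therefore $\alpha(\tau)<\Lambda(2)+2\tau$ for $0\le\tau<\tau_2$.

For a nonnegative random variable $X$, we use the Laplace exponent on a logarithmic scale,
$$\psi_X(u)=-\log\mathbb E\exp(-e^uX).$$
It is additive over independent sums.

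**Lemma 2.2 (Analytic continuation).** For an integer $\ell\ge1$, let $\phi_\ell(y)=1-\mathbb E\exp(-e^yW_\ell)$. Then
$$\phi_\ell(y)=-\frac1{2\pi i}\int_{\Re z=1/2}\Gamma(-z)\varrho(z)^\ell e^{zy}\,dz . \tag{2.4}$$
This function extends analytically to $|\Im y|\le\ell$, where
$$|\phi_\ell(y)|\le C_\ell\min\{1,e^{\Re y}\},\qquad |\phi_\ell(y)-e^y|\le C_\ell\min\{e^{\Re y},e^{2\Re y}\}.$$

*Proof.* Formula (2.4) is the expectation of the Mellin integral for $1-e^{-x}$. By Stirling's formula, $\Gamma(-z)\varrho(z)^\ell$ decays on vertical lines like $e^{-(\ell+1)\pi|\Im z|/2}$, up to a power of $|\Im z|$. This gives the continuation. For $\Re y\ge0$, move the contour to $\Re z=-1/4$, crossing a pole at $0$. For $\Re y\le0$, move it to $\Re z=5/2$. The poles at $1$ and $2$ contribute $e^y$ and a multiple of $e^{2y}$. ∎

## 3 Rank-one tensors: the exponent of the sample mean

At rank one, a sample has the law of $\mu W_{d-1}$ [7, Theorem 3.3]. The Jensen argument of [7, Lemma 5.1] shows that this law is extremal for every convex function.

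**Lemma 3.1 (Convex comparison).** For every real tensor and every convex $F:[0,\infty)\to[0,\infty]$, we have $\mathbb EF(Y_1)\le\mathbb EF(\mu W_{d-1})$.

*Proof.* Let $\mathcal B$ be a fixed tensor over $\mathbb F$ whose fibers in the contracted mode are $\mathbf b_j$. Then $\|\mathcal B\times\mathbf x\|_F^2=\sum_j\|\mathbf b_j\|_2^2Z_j$, where each $Z_j$ has the law of $Z$. Jensen's inequality gives $\mathbb EF(\|\mathcal B\times\mathbf x\|_F^2)\le\mathbb EF(\|\mathcal B\|_F^2Z)$. The function $t\mapsto\mathbb EF(tZ)$ is again convex, so we may apply this to modes $2,\dots,d$ in turn. ∎

**Theorem 3.2 (Sample means).**

(i) Let $\tau>\tau_0$, $\varepsilon=e^{-(\tau+o(1))d}$, and $0<\delta\le1/8$. A rescaled block median of sample means is $(\varepsilon,\delta)$-accurate on every real tensor with $e^{(\alpha(\tau)+o(1))d}\log(1/\delta)$ samples.

(ii) If $\mathcal A\ne0$ has rank one and $k\le e^{(h-\eta)d}$ for a fixed $\eta>0$, then $\mathrm{Est}_k/\mu\to0$ in probability as $d\to\infty$.

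*Proof.* Put $m=d-1$ and $\mu=1$. For (i), it suffices to succeed with probability $4/5$, since a median of $O(\log(1/\delta))$ repetitions then succeeds with probability $1-\delta$.

Let $\tau\ge0$. We may assume $\varepsilon\le1$. For $1<p\le2$, the inequality of von Bahr and Esseen [15] states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centered variables. With Lemma 3.1, it gives
$$\mathbb E|\mathrm{Est}_k-1|^p\le8k^{1-p}\varrho(p)^m .$$
Thus $T=\mathrm{Est}_k/(1+\varepsilon/3)$ succeeds when $k\ge C_p(\varrho(p)^m\varepsilon^{-p})^{1/(p-1)}$. The exponent is $(\Lambda(p)+p\tau)/(p-1)$. If $0<\tau\le\tau_2$, choose $p$ with $\tau_p=\tau$ and use (2.2). Choose $p=2$ if $\tau>\tau_2$, and let $p\downarrow1$ if $\tau=0$.

Let $\tau<0$. Choose $p<1$ with $\tau_p>\tau$, and put $y=e^{s_pm}$ and $k=\lceil10/\mathbb P\{W_m\ge y\}\rceil$. Cramér's theorem gives $k=e^{(I_p+o(1))m}$. By Lemma 3.1,
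$$\mathbb P\Big\{\sum_iY_i\le y\Big\}\le e\,(\mathbb Ee^{-W_m/y})^k\le e^{1-10(1-1/e)}<0.01 .$$
Markov's inequality gives $\mathbb P\{\mathrm{Est}_k>10\}\le0.1$. Hence $T=\mathrm{Est}_k/10$ succeeds with approximation factor $10k/y=e^{(D_p+o(1))m}\le1+\varepsilon$. Now let $\tau_p\downarrow\tau$.

For (ii), subadditivity gives $\mathbb E\,\mathrm{Est}_k^p\le k^{1-p}\varrho(p)^m$ for $0<p<1$. This tends to zero if $p$ is close to $1$. ∎

## 4 Orthogonal CP tensors: an estimator that beats the mean

Let $\mathcal A=\sum_r\lambda_r\mathbf u_{1r}\circ\cdots\circ\mathbf u_{dr}$ have orthonormal factors in every mode. Put $m=d-1$ and $c_r=\lambda_r^2$. By the proof of [7, Theorem 4.3], a sample $Y$ is a sum of independent variables distributed as $c_rW_m$. Hence
$$\psi_Y(u)=\sum_r\psi_{W_m}(u+\log c_r). \tag{4.1}$$
This structure allows us to extrapolate to sample values that are too rare to be observed, in the spirit of Good and Toulmin [9].

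**Theorem 4.1 (Orthogonal CP tensors).** Fix $\varepsilon>0$. For all large $d$ and all $0<\delta\le1/8$, a function of $O(e^{0.86hd}\log(1/\delta))$ samples $Y_i$ is $(\varepsilon,\delta)$-accurate on every orthogonal CP tensor. It needs no knowledge of the rank, the weights, or the factors.

*Proof.* Let $N=\lceil7hm/16\rceil$ and $k=\lceil e^{0.86hm}\rceil$. Let $\nu$ be the $N$-fold convolution of the signed measure $-\frac83\delta_0+\frac{88}{15}e^{-8v/5}dv$ on $[0,\infty)$. Then
$$\int e^{zv}d\nu(v)=b(z)^N,\qquad b(z)=\frac{8(3+5z)}{3(8-5z)} .$$
We have $b(\frac12+it)=\frac83B(t)$ with $B(t)=(11+10it)/(11-10it)$. The function $B^N-(-1)^N$ and its derivative have $L^2$ norms $O(N)$. The Plancherel and Cauchy–Schwarz inequalities therefore give, for large $m$,
$$\int e^{v/2}\,d|\nu|\le CN(8/3)^N\le e^{0.4295hm}. \tag{4.2}$$

Assume first that $\mu\le1$, and define
$$\widehat\psi(u)=-\log\max\Big\{e^{-1},\frac1k\sum_i\exp(-e^uY_i)\Big\},\qquad T=\int e^v\,\widehat\psi(-v)\,d\nu(v).$$
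We bound three errors.

*Sampling error.* For $v\ge0$, the variable $\exp(-e^{-v}Y)$ has mean at least $e^{-1}$ and variance at most $e^{-v}$. Hence $\mathbb E|\widehat\psi(-v)-\psi_Y(-v)|\le e\,(e^{-v}/k)^{1/2}$. By (4.2), replacing $\widehat\psi$ by $\psi_Y$ in $T$ has an exponentially small expected cost.

*Linearization error.* For $u\le0$,
$$|\psi_{W_m}(u)-\phi_m(u)|\le C\phi_m(u)^2\le Ce^u\varrho(1/2)^{2m}.$$
Thus replacing $\psi_{W_m}$ by $\phi_m$ in (4.1) costs at most $C\varrho(1/2)^{2m}e^{0.4295hm}$. This is exponentially small, because $-2\Lambda(1/2)\approx0.452,\,0.242,\,0.124$ exceeds $0.43h\approx0.314,\,0.182,\,0.099$ for $\beta=1,2,4$.

*Extrapolation error.* Let $0<c\le1$. Insert (2.4) and move the contour to $\Re z=1+\eta$, with $\eta>0$ small. The pole at $z=1$ contributes $c$, so
$$\Big|\int e^v\phi_m(\log c-v)\,d\nu(v)-c\Big|\le C_\eta\,c\,\sup_t|\varrho(1+\eta+it)|^m\,|b(-\eta-it)|^N .$$
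Put $r=\frac35-\eta$. The product formula for $\Gamma$ and the concavity of $\log(1+x)$ give
$$\log\frac{|\varrho(1+\eta+it)|}{\varrho(1+\eta)}=-\frac12\sum_{j\ge1}\log\Big(1+\frac{t^2}{(\beta/2+\eta+j)^2}\Big)\le-\frac{r^2\Lambda''(1+\eta)}2\log\Big(1+\frac{t^2}{r^2}\Big).$$
Also $|b(-\eta-it)|\le b(-\eta)(1+t^2/r^2)^{1/2}$. Now $\frac7{16}h\approx0.319,\,0.185,\,0.100$ is smaller than $\frac9{25}\Lambda''(1)\approx0.337,\,0.232,\,0.142$. For small $\eta$ and large $m$, the supremum is therefore attained at $t=0$. There it is exponentially small, since
$$\Lambda(1+\eta)+\tfrac{7h}{16}\log b(-\eta)=\eta h\big(1-\tfrac7{16}\cdot\tfrac{55}{24}\big)+O(\eta^2)<0 .$$
Summing over $c=c_r$ and combining the three errors gives $\mathbb E|T-\mu|\le e^{-c_0m}$ for some $c_0>0$.

It remains to remove the assumption $\mu\le1$. Rescaling gives estimators $T_M$ with $\mathbb E|T_M-\mu|\le Me^{-c_0m}$ whenever $M\ge\mu$. Draw one more sample $Y_0$, and put $M_j=2^{-j}e^{C_1m}Y_0$. For a large constant $C_1$, Lemma 3.1 with $F(x)=x^{-1/4}$ and Markov's inequality show that $\mu\le M_0\le e^{(C_1+1)m}\mu$ with probability $1-o(1)$.

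With probability $1-o(1)$, all $O(m)$ indices with $M_j\ge\mu$ then satisfy $|T_{M_j}-\mu|\le M_je^{-c_0m/2}$. Select the first $j$ with $T_{M_j}\ge M_j/4$. On this event $\mu\le M_j\le5\mu$, so $T_{M_j}$ has relative error at most $5e^{-c_0m/2}$. A rescaling and a block median finish the proof. ∎

## 5 General tensors: sharp lower bounds

We now show that no such gain is possible for arbitrary tensors.

**Theorem 5.1 (Optimal sample complexity).** Let $\tau>\tau_0$ and $\varepsilon=e^{-(\tau+o(1))d}$. Then, as $d\to\infty$, uniformly for $0<\delta\le1/8$,
$$K(d,\varepsilon,\delta)=e^{(\alpha(\tau)+o(1))d}\log(1/\delta).$$

The upper bound is Theorem 3.2. For the lower bound, we construct two tensors of different norms whose sample laws nearly coincide below a high level. We then apply Le Cam's two-point method [14, Chapter 2].

### 5.1 Reduction to polynomials in Gamma variables

Arrange independent copies of $Z$ in $m$ infinite rows. Let $\mathcal C_m$ consist of the polynomials in these variables with nonnegative coefficients in which each monomial has at most one factor from each row, counted with multiplicity. After renaming variables, $\mathcal C_m$ is closed under independent sums, and products of independent members of $\mathcal C_m$ and $\mathcal C_{m'}$ lie in $\mathcal C_{m+m'}$. Minkowski's inequality gives
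$$\mathbb EX^p\le(\mathbb EX)^p\varrho(p)^m\qquad(X\in\mathcal C_m,\ p\ge1). \tag{5.1}$$
For variables with densities $f_0,f_1$, write $\mathsf H^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$.

**Lemma 5.2 (Hiding the probes).** Let $X_0,X_1\in\mathcal C_{d-2}$ have densities, with $\mathbb EX_1>(1+\varepsilon)\mathbb EX_0$ and $\mathsf H^2\le1$. Then
$$K(d,\varepsilon,\delta)\ge\frac{\log(1/(4\delta))}{2\mathsf H^2}.$$

*Proof.* Let $X$ be either variable, and label the rows $3,\dots,d$. Whenever a monomial misses a row, multiply it by an average of $N$ new variables from that row. The result $X^{(N)}$ has the same mean, and $X^{(N)}\to X$ in probability. Write $X^{(N)}=\sum_ic_i\prod_jZ_{j,r(i,j)}$ and set
$$\mathcal B=\sum_i\sqrt{c_i}\;1\circ\mathbf e_i\circ\mathbf e_{r(i,3)}\circ\cdots\circ\mathbf e_{r(i,d)} .$$
Then $\|\mathcal B\|_F^2=\mathbb EX$. Since the modulus is multiplicative, the scalar contraction of $\mathcal B$ has the law of $\sqrt{X^{(N)}}\,\xi$, where $\xi$ is an independent standard Gaussian over $\mathbb F$. This law converges in total variation to that of $\sqrt X\xi$.

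Form $\mathcal A\in\mathbb R^{1\times n\times\cdots\times n}$ by multiplying each mode $j\ge2$ of $\mathcal B$ by an independent matrix $\mathbf U_j$ with $n$ rows and independent $\mathsf N(0,1/n)$ entries. As $n\to\infty$, we have $\|\mathcal A\|_F^2\to\mathbb EX$ in probability.

Let $\mathbf G_j\in\mathbb R^{n\times\beta k}$ contain the real components of the mode-$j$ probes, scaled to unit variance. The contractions of $\mathcal A$ are those of $\mathcal B$ with the probes given by $\mathbf U_j^T\mathbf G_j$. Conditionally on $\mathbf G_j$, the rows of this matrix are independent $\mathsf N(\mathbf0,\mathbf G_j^T\mathbf G_j/n)$ vectors, and $\mathbf G_j^T\mathbf G_j/n\to\mathbf I$ in probability.

Consequently, as $n\to\infty$ and then $N\to\infty$, the data are within total variation $o(1)$ of the following ideal data: the probes, together with $k$ independent copies of $\sqrt X\xi$ that are independent of the probes.

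An accurate estimator distinguishes the two ideal experiments with both error probabilities at most $\delta+o(1)$. By Cauchy–Schwarz, their Hellinger affinity is at most $2\sqrt\delta$. By data processing, it is at least $(1-\mathsf H^2/2)^k\ge e^{-k\mathsf H^2}$. ∎

### 5.2 Samples with a prescribed Laplace exponent

Define the envelope
$$\mathcal E(u)=\min_{1\le p\le2}e^{pu}\varrho(p)^m .$$
By the convexity of $\Lambda$, it satisfies $\mathcal E(u)=e^u$ for $u\ge-hm$ and $\mathcal E(-s_pm)=e^{-I_pm}$ for $1\le p\le2$. Moreover,
$$e^t\mathcal E(u)\le\mathcal E(u+t)\le e^{2t}\mathcal E(u)\qquad(t\ge0). \tag{5.2}$$

**Proposition 5.3 (Prescribed Laplace exponents).** Fix $0<\eta<h$, $0<x\le s_2-2\eta$, and $Q>0$, and put $U=[-xm,2\log m]$. There are integers $L$ and $\omega_0$ such that the following holds for all large multiples $m$ of $L$.

Let $0<\theta\le1$. Let $g$ be analytic on $|\Im u|\le\omega_0$ and real on $\mathbb R$, with
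$$|g(u)|\le\theta\,\mathcal E(\max\{\Re u,-xm\}-\eta m). \tag{5.3}$$
Then there are $X_0,X_1\in\mathcal C_{m+\omega_0}$, functions of the same variables, such that
$$\mathbb EX_0=\mathbb EX_1\le2,\qquad X_0,X_1\ge\tfrac12,\qquad|X_1/X_0-1|\le\theta,$$
$$|\psi_{X_1}-\psi_{X_0}-g|\le e^{-Qm}\quad\text{on }U .$$

The proof has three parts. We first solve a linearized problem with a continuum of components. We then discretize by Maurey's sampling argument [13]. Finally, we correct the error finitely many times on shrinking strips, as in a Nash–Moser scheme. All constants are independent of $m$, $\theta$, and $g$.

Fix integers $L\ge100(s_2+2)/\eta$ and $J\ge5(Q+1)/\eta$, with $J\ge2$. Set
$$\Theta=e^{\eta m/100},\qquad N=\lceil e^{\eta m/2}\rceil,\qquad P(z)=\sum_{j=2}^Jz^j/j .$$

Divide the first $m$ rows into $L$ equal blocks. Take one variable from each row, and let $W^{(i)}$ be the product over block $i$. Define
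$$B_0=W^{(1)}\cdots W^{(L)},\qquad B_i=B_0/W^{(i)}\quad(1\le i\le L).$$
These monomials share their variables, unlike the components of an orthogonal CP sample. The construction rests on the resulting identity
$$B_0\prod_{i=1}^L(B_i/B_0)=1 . \tag{5.4}$$

For $\mathbf a\in\mathbb R^{L+1}$ and complex $|t|\le\frac12$, put
$$S_{\mathbf a,t}=te^{a_0}B_0+\sum_{i=0}^Le^{a_i}B_i,\qquad \mu_{\mathbf a}=\sum_{i=0}^Le^{a_i}.$$
Given an integer $\omega\ge1$, let $\ell=\omega+2$, and let $V$ be a copy of $W_\ell$ formed from $\ell$ further rows. Define
$$\Phi_{\mathbf a}(u,t)=\mathbb E\,\phi_\ell(u+\log S_{\mathbf a,t}),\qquad F_{\mathbf a}(u,t)=\Phi_{\mathbf a}(u,t)-e^u(\mu_{\mathbf a}+te^{a_0}),$$
and $R_{\mathbf a}(u)=\partial_tF_{\mathbf a}(u,0)$. For real $u$ and $t$, we have $\psi_{VS_{\mathbf a,t}}=-\log(1-\Phi_{\mathbf a})$.

Since $|\log(S_{\mathbf a,t}/S_{\mathbf a,0})|<1$, these functions are analytic for $|\Im u|\le\omega+1$ and $|t|\le\frac12$. Lemma 2.2, (5.1), and Cauchy's estimate give
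$$|\Phi_{\mathbf a}|\le C\min\{1,e^{\Re u}\mu_{\mathbf a}\},\qquad |F_{\mathbf a}|+|R_{\mathbf a}|\le C\mathcal E(\Re u+\log\mu_{\mathbf a}). \tag{5.5}$$
For real $u$, with $\log\mathbf B=(\log B_0,\dots,\log B_L)$,
$$R_{\mathbf a}(u)=\mathbb E\,\kappa(u\mathbf1+\log\mathbf B+\mathbf a)-e^{u+a_0},\qquad \kappa(\mathbf y)=\mathbb E\Big[e^{y_0}V\exp\Big(-V\sum_{i=0}^Le^{y_i}\Big)\Big]. \tag{5.6}$$

**Lemma 5.4 (Deconvolution).** Let $G$ be analytic on the tube $\max_i|\Im y_i|\le2\ell+3$ and real on $\mathbb R^{L+1}$. Suppose that $|G(\mathbf y)|\le Me^{-c_1\|\Re\mathbf y+\mathbf a^*\|_2^2}$ there, for a constant $c_1>0$. Then there is a real function $\nu$ such that
$$\int\kappa(\mathbf y+\mathbf a)\nu(\mathbf a)\,d\mathbf a=G(\mathbf y)\quad(\mathbf y\in\mathbb R^{L+1}),\qquad \int e^{a_0}\nu(\mathbf a)\,d\mathbf a=0,$$
and $|\nu(\mathbf a)|\le C_bMe^{-b\|\mathbf a-\mathbf a^*\|_1}$ for every $b>0$.

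*Proof.* By translation, assume $\mathbf a^*=\mathbf0$. Write $\widehat G(\boldsymbol\zeta)=\int G(\mathbf y)e^{\boldsymbol\zeta\cdot\mathbf y}d\mathbf y$, with $\boldsymbol\zeta=\boldsymbol\sigma+i\boldsymbol\xi$. This function is entire, and a contour shift gives $|\widehat G|\le C_{\boldsymbol\sigma}Me^{-(2\ell+3)\|\boldsymbol\xi\|_1}$. For small positive $\sigma_i$, direct integration gives
$$\widehat\kappa(\boldsymbol\zeta)=\Gamma(\zeta_0+1)\prod_{i=1}^L\Gamma(\zeta_i)\;\varrho\Big(-\sum_{i=0}^L\zeta_i\Big)^{\ell}.$$
Thus $1/\widehat\kappa$ extends to an entire function. By Stirling's formula, it is at most $C_{\boldsymbol\sigma}e^{(2\ell+2)\|\boldsymbol\xi\|_1}$. Both bounds are locally uniform in $\boldsymbol\sigma$. Define
$$\nu(\mathbf a)=(2\pi)^{-L-1}\int\frac{\widehat G(\boldsymbol\zeta)}{\widehat\kappa(\boldsymbol\zeta)}\,e^{\boldsymbol\zeta\cdot\mathbf a}\,d\boldsymbol\xi .$$
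The integral is real and independent of $\boldsymbol\sigma$. The choice $\sigma_i=-b\operatorname{sgn}a_i$ gives the decay. Fubini's theorem and Fourier inversion give the first identity. Finally, $\int e^{a_0}\nu$ is the value of $\widehat G/\widehat\kappa$ at $(-1,0,\dots,0)$, which is zero. ∎

To measure errors, set
$$w(u)=\mathcal E(u-\eta m)\,e^{2\operatorname{dist}(u,U)},\qquad \|g\|_\omega=\sup_{|\Im u|\le\omega}\frac{|g(u)|}{w(\Re u)} .$$
The function $\log w$ is $4$-Lipschitz. Let $U^+$ be $U$ extended by $m^{2/3}$ at both ends, and put
$$\gamma(u)=\pi^{-1/2}e^{-u^2},\qquad \chi(u)=\int_{U^+}\gamma(u-v)\,dv .$$
Then $|1-\chi|\le e^{-m^{4/3}}$ on $U$.

**Lemma 5.5 (One correction step).** Let $\omega'=2L(2\ell+3)$, and let $m$ be large. Suppose that $g$ is analytic on $|\Im u|\le\omega'$ and real on $\mathbb R$, with $\|g\|:=\|g\|_{\omega'}\le1$. Then there are vectors $\mathbf a_r$, positive integers $n_r$, and real numbers $t_r$, for $1\le r\le N$, such that
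$$n_r\mu_{\mathbf a_r}\le\Theta e^{-\eta m},\qquad |t_r|\le\Theta\|g\|/N, \tag{5.7}$$
and the function
$$\Delta(u)=\sum_{r=1}^Nn_r\Big[F_{\mathbf a_r}(u,t)+P\big(\Phi_{\mathbf a_r}(u,t)\big)\Big]_{t=0}^{t=t_r}$$
satisfies $\|\chi g-\Delta\|_\omega\le e^{-\eta m/5}\|g\|$.

*Proof.* *Step 1: an exact representation.* Fix $v\in U^+$. Since $x\le s_2-2\eta$, there is $p\in[1,2]$ with $s_p=\max\{h,\eta-v/m\}$.

Reweight the law of $W^{(1)}$ by $(W^{(1)})^p$. Under the new law, $\log W^{(1)}$ has mean $s_pm/L$ and variance $O(m)$. By Chebyshev's inequality, some unit interval within $O(\sqrt m)$ of this mean has probability at least of order $m^{-1/2}$. Undoing the reweighting, we find an integer $c=s_pm/L+O(\sqrt m)$ with
$$q:=\mathbb E\,\gamma(\log W^{(1)}-c)\ge e^{-I_pm/L-O(\sqrt m)} .$$
The estimates are uniform in $v$, and we take the least such $c$.

Let $z(\mathbf y)=y_0-\sum_{i=1}^L(y_0-y_i)$, and define
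$$G_v(\mathbf y)=q^{-L}\,g(z(\mathbf y))\,\gamma(z(\mathbf y)-v)\prod_{i=1}^L\gamma(y_0-y_i-c).$$
At $\mathbf y=u\mathbf1+\log\mathbf B$, identity (5.4) gives $z(\mathbf y)=u$, while $y_0-y_i=\log W^{(i)}$. Since the blocks are independent,
$$\mathbb E\,G_v(u\mathbf1+\log\mathbf B)=g(u)\gamma(u-v).$$

The linear map $\mathbf y\mapsto(z(\mathbf y),y_0-y_1,\dots,y_0-y_L)$ is invertible, and $|\Im z(\mathbf y)|\le\omega'$ on the tube of Lemma 5.4. That lemma therefore applies to $G_v$ with
$$M=Cq^{-L}w(v)\|g\|,\qquad a_0^*=-v-Lc,\qquad a_i^*=-v-(L-1)c\quad(i\ge1).$$
Let $\nu_v$ be the resulting function. By (5.6) and analytic continuation,
$$\int R_{\mathbf a}(u)\nu_v(\mathbf a)\,d\mathbf a=g(u)\gamma(u-v),\qquad|\Im u|\le\omega+1 . \tag{5.8}$$

*Step 2: the cost of the representation.* Put $n_v=\lfloor e^{v+(s_p-\eta)m}\rfloor\ge1$. We claim that
$$M/n_v\le e^{o(m)}\|g\|,\qquad n_v\mu_{\mathbf a^*}\le e^{-\eta m+s_2m/L+O(\sqrt m)} . \tag{5.9}$$
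If $s_p=\eta-v/m$, then $\mathcal E(v-\eta m)=e^{-I_pm}$. Otherwise $I_p=s_p=h$ and $\mathcal E(v-\eta m)=e^{v-\eta m}$. In both cases $e^{I_pm}\mathcal E(v-\eta m)\le2n_v$, which proves the first bound. The second follows from $\mu_{\mathbf a^*}=e^{-v-Lc}(1+Le^c)$.

Let $\Sigma$ be the signed measure $n_v^{-1}\nu_v(\mathbf a)\,d\mathbf a\,dv$, restricted to $v\in U^+$ and $\|\mathbf a-\mathbf a^*\|_1\le m/L$. By (5.9), its total variation satisfies $\|\Sigma\|\le\Theta\|g\|$. On this set, (5.2), (5.5), and (5.9) give
$$n_v\mu_{\mathbf a}\le\Theta e^{-\eta m},\qquad n_v\big(|F_{\mathbf a}|+|R_{\mathbf a}|\big)\le C\Theta^2\mathcal E(\Re u-\eta m). \tag{5.10}$$
For the remaining $\mathbf a$, the second bound holds with an extra factor $e^{2\|\mathbf a-\mathbf a^*\|_1}$. Integrate (5.8) over $v\in U^+$, and take $b$ large in Lemma 5.4. This yields
$$\Big\|\chi g-\int n_vR_{\mathbf a}\,d\Sigma\Big\|_\omega\le e^{-\eta m}\|g\| . \tag{5.11}$$

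*Step 3: discretization.* If $\Sigma=0$, take all $t_r=0$. Otherwise, draw $N$ independent points $(v_r,\mathbf a_r)$ from $|\Sigma|/\|\Sigma\|$. Put $n_r=n_{v_r}$ and $t_r=\pm\|\Sigma\|/N$, with the sign of $\Sigma$ at that point. Then (5.7) holds, and the analytic function
$$e_1(u)=\sum_rt_rn_rR_{\mathbf a_r}(u)-\int n_vR_{\mathbf a}(u)\,d\Sigma$$
has mean zero. By (5.10),
$$\mathbb E\iint_{|\Im u|\le\omega+1}\frac{|e_1(u)|^2}{w(\Re u)^2}\,d\Re u\,d\Im u\le\frac{Cm\,\Theta^6\|g\|^2}N .$$
Fix a realization that satisfies this bound. The mean-value inequality on unit disks gives
$$\|e_1\|_\omega\le C\sqrt m\,\Theta^3N^{-1/2}\|g\| . \tag{5.12}$$

*Step 4: nonlinear terms.* Since $|t_r|\le\frac14$, Cauchy's estimate in $t$ and (5.10) give
$$\Big\|\sum_rn_r\big(F_{\mathbf a_r}(\cdot,t_r)-F_{\mathbf a_r}(\cdot,0)-t_rR_{\mathbf a_r}\big)\Big\|_\omega\le C\Theta^4\|g\|^2/N . \tag{5.13}$$
By (5.5), $|P(\Phi_{\mathbf a})|\le Ce^{2\Re u}\mu_{\mathbf a}^2$. Cauchy's estimate and (5.7) therefore bound the terms of $\Delta$ that involve $P$ by $C\Theta^3\|g\|e^{2(\Re u-\eta m)}$. For real $u$, the inequality $\Lambda(p)\ge(p-1)h\ge(p-1)\eta$ gives
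$$\frac{e^{2(u-\eta m)}}{\mathcal E(u-\eta m)}=\max_{1\le p\le2}e^{(2-p)u-m[(2-p)\eta+\Lambda(p)]}\le e^{\max\{u,0\}-\eta m}\le m^2e^{\operatorname{dist}(u,U)-\eta m}.$$
These terms thus have norm at most $Cm^2\Theta^3e^{-\eta m}\|g\|$. Adding this bound to (5.11)–(5.13) proves the lemma. ∎

*Proof of Proposition 5.3.* Put $\omega_J=1$ and $\omega_{j-1}=2L(2\omega_j+7)$ for $j=J,\dots,1$. By (5.2) and (5.3), the function $g_0=g$ satisfies $\|g_0\|_{\omega_0}\le\theta$.

For $j=1,\dots,J$, apply Lemma 5.5 to $g_{j-1}$ with $\omega=\omega_j$. Call the result $\Delta_j$, and set $g_j=\chi g_{j-1}-\Delta_j$. Then $\|g_j\|_{\omega_j}\le\theta e^{-j\eta m/5}$. Since $w\le m^2$ on $U$,
$$g-\sum_{j=1}^J\Delta_j=g_J+(1-\chi)\sum_{j=0}^{J-1}g_j=O\big(m^2e^{-(Q+1)m}\big)\quad\text{on }U .$$

List the pairs $(\mathbf a_r,t_r)$ from all $J$ steps, repeating each $n_r$ times. Give every item its own independent variables, with the value of $\ell$ from its step. Summing over the list, define
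$$X_0=1+\sum VS_{\mathbf a,0},\qquad X_1=1-\sum te^{a_0}+\sum VS_{\mathbf a,t}.$$
The means are equal. By (5.7), $\sum\mu_{\mathbf a}\le JN\Theta e^{-\eta m}=o(1)$, and every $|t|$ is at most $\theta/4$. Hence both variables lie in $\mathcal C_{m+\omega_0}$ and satisfy the stated bounds on their means, sizes, and ratio.

On $U$, expand $-\log(1-\Phi)=\Phi+P(\Phi)+O(|\Phi|^{J+1})$ for each item. The term $-\sum te^{a_0}$ in $X_1$ turns each increment of $\Phi_{\mathbf a}$ into the increment of $F_{\mathbf a}$. Therefore
$$\psi_{X_1}-\psi_{X_0}=\sum_j\Delta_j+O\big(N(m^2\Theta e^{-\eta m})^{J+1}\big).$$
The last term is $o(e^{-Qm})$ by the choice of $J$. ∎

### 5.3 From Laplace exponents to the lower bound

Two more rows convert agreement of Laplace exponents into agreement of densities. Fix an even integer $A$ with $(A-1)\eta\ge Q$. Let $V'$ and $V''$ be independent $\operatorname{Gamma}(A,1/A)$ variables, independent of everything else. Each is an average of $2A/\beta$ copies of $Z$, so $V'V''\in\mathcal C_2$.

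**Lemma 5.6 (Agreement below a level).** Let $X_0,X_1\ge\frac12$ satisfy $|\psi_{X_1}-\psi_{X_0}|\le2e^{-Qm}$ on $U$. Let $f_i$ be the density of $\log(X_iV'V'')$, and put $y_*=(x-\eta)m$. Then
$$\int_{-\infty}^{y_*}|f_1-f_0|\le Cme^{-Qm}.$$

*Proof.* Define
$$\mathcal K(y)=\frac1{2\pi i}\int_{\Re z=\sigma}\frac{A^{2z}\,\Gamma(A-z)^2}{\Gamma(A)^2\,\Gamma(z)}\,e^{zy}\,dz .$$
The integral converges absolutely and is independent of $\sigma<A$. Hence $|\mathcal K(y)|\le Ce^{-(A-1)|y|}$. For $\Re z>0$, we have $\int e^{zu}\exp(-e^uX)\,du=\Gamma(z)X^{-z}$. Mellin inversion therefore gives
$$f_i(y)=\int\mathcal K(y+u)\,e^{-\psi_{X_i}(u)}\,du .$$
The difference $|e^{-\psi_{X_1}}-e^{-\psi_{X_0}}|$ is at most $2e^{-Qm}$ on $U$ and at most $\exp(-e^u/2)$ to the right of $U$. These two ranges contribute $O(me^{-Qm})$ to the integral in the lemma. To the left of $U$, the difference is at most $1$, and $y+u\le-\eta m$ for $y\le y_*$. This range contributes $O(e^{-(A-1)\eta m})$. ∎

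*Proof of Theorem 5.1.* Put $Q=I_2+2|\tau|+1$. In each case below, we fix $p$ and then a small $\eta$. We take $m$ to be the largest multiple of $L$ with $m+\omega_0+4\le d$, so that $m=d-O(1)$.

*Case 1: $\tau\le0$.* Choose $0<p<1$ with $\tau_p<\tau$, and put $x=I_p-2\eta/(1-p)$. Let $S\in\mathcal C_{m+\omega_0}$ be a copy of $e^{D_pm}W_{m+\omega_0}$, and set
$$\Phi(u)=\mathbb E\,\phi_{\omega_0}(u+D_pm+\log W_m).$$
Then $\psi_S=-\log(1-\Phi)$ on $\mathbb R$. On $|\Im u|\le\omega_0$, Lemma 2.2 and (2.2) give
$$|\Phi(u)|\le C\min\{1,e^{p\Re u-(1-p)I_pm}\}.$$
In particular, $\Phi$ is exponentially small on $U$. For a large fixed $J'$, the function $g=-\sum_{j=1}^{J'}\Phi^j/j$ thus satisfies $|g+\psi_S|\le e^{-Qm}$ on $U$.

Put $u_*=\max\{\Re u,-xm\}$. Then $|g(u)|\le Ce^{u_*-2\eta m}$. Since $x+\eta\le I_p<h$, we also have $\mathcal E(u_*-\eta m)=e^{u_*-\eta m}$. So (5.3) holds with $\theta=1$.

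Take $X_0,X_1$ from Proposition 5.3, and add an independent copy of $S$ to $X_1$. The ratio of the means is now at least $e^{D_pm}/2>1+\varepsilon$, and Lemma 5.6 applies. Since both densities have total mass one, Markov's inequality gives
$$\mathsf H^2\le\int|f_1-f_0|\le2\int_{-\infty}^{y_*}|f_1-f_0|+2\int_{y_*}^\infty f_0\le Cme^{-Qm}+4e^{-(x-\eta)m}.$$
Apply Lemma 5.2 to $X_0V'V''$ and $X_1V'V''$. Letting $\eta\downarrow0$ and then $\tau_p\uparrow\tau$ gives the exponent $\alpha(\tau)$.

*Case 2: $\tau>0$.* Choose $1<p\le2$ with $D_p<\tau$, and take $2\eta<\tau-D_p$. Put
$$x=s_p-2\eta,\qquad g(u)=-3\varepsilon e^u,\qquad \theta=3\varepsilon e^{(D_p+2\eta)m}=o(1).$$
We have $\mathcal E(-xm-\eta m)\ge e^{-I_pm}$, so (5.3) holds when $\Re u\le-xm$. By (5.2), it holds everywhere.

Take $X_0,X_1$ from Proposition 5.3, and add the constant $3\varepsilon$ to $X_1$. Then $\mathbb EX_1>(1+\varepsilon)\mathbb EX_0$ and $|\log(X_1/X_0)|\le4\theta$, and Lemma 5.6 applies.

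It remains to control the range $y>y_*$. The density $f_*$ of $\log V''$ is proportional to $\exp(Ay-Ae^y)$, so $\int e^{py}|(\sqrt{f_*})'|^2\,dy<\infty$. It follows that
$$\int e^{py}\big(\sqrt{f_*(y-t)}-\sqrt{f_*(y)}\big)^2dy\le Ct^2\qquad(|t|\le1).$$
Now $f_i(y)=\mathbb Ef_*(y-\log(X_iV'))$, and $(\sqrt a-\sqrt b)^2$ is jointly convex in $(a,b)$. Together with (5.1), this gives
$$\int_{y_*}^\infty(\sqrt{f_1}-\sqrt{f_0})^2\le C\theta^2e^{-py_*}\,\mathbb E(X_0V')^p\le C\theta^2e^{-(I_p-6\eta)m}.$$
Adding the bound of Lemma 5.6, we obtain
$$\mathsf H^2\le\exp\big(-[I_p+2(\tau-D_p)-10\eta+o(1)]\,m\big).$$
Apply Lemma 5.2 and let $\eta\downarrow0$. If $\tau\le\tau_2$, let $D_p\uparrow\tau$ to obtain $\alpha(\tau)$. If $\tau>\tau_2$, take $p=2$ and use $I_2-2D_2=\Lambda(2)$.

In both cases the two variables do not depend on $\delta$, and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. This proves the uniformity in $\delta$. ∎

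The theorem also settles the equal-budget comparison of [7], on the exponential scale, when each type of probe is used with its best estimator.

**Corollary 5.7 (Equal real Gaussian budget).** Fix $\varepsilon>0$ and $0<\delta\le1/8$. In the setting of Definition 2.1, real probes need $e^{d/2+o(d)}$ times as many underlying real Gaussian vectors as quaternion probes.

*Proof.* One sample uses $\beta(d-1)$ real Gaussian vectors, and the values of $h$ for $\beta=1$ and $\beta=4$ differ by $1/2$. ∎

## 6 Conclusion

We determined, up to subexponential factors in the order, the number of independent Gaussian contractions needed for a dimension-free estimate of a tensor's Frobenius norm. At fixed accuracy, the variance bases $3$, $2$, and $3/2$ can be lowered to about $2.074$, $1.526$, and $1.258$, and no estimator lowers them further. The variance bound has the optimal exponent only from an explicit, exponentially small error onward. Orthogonal CP tensors admit an exponentially better estimator, although they include the variance maximizers.

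The lower bound uses large mode dimensions, which we did not quantify, and it does not cover adaptively chosen or correlated probes. The exponent $0.86h$ for orthogonal CP tensors is only an upper bound. Its optimal value and the rates for bounded mode dimensions are not determined here.
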